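\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\parindent=0in
\parskip=10pt

\title{Relative Probability Across Dimensions\\
\large Invariant Extensions of Hausdorff Measure and the Critical Dimension of the Banach--Tarski Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sklar has proposed merging the Hausdorff measures of all dimensions into one relative probability function. This work determines the dimensions in which such a function can be additive and invariant on all subsets of $\R^n$, $n\ge3$. The motions allowed are all translations and all orthogonal maps with algebraic entries. We prove that $s$-dimensional Hausdorff measure, $0\le s\le n$, extends to an invariant, finitely additive measure on all subsets if and only if $s<2$. The main step is a rigidity theorem: on a Borel set of zero area, every countable group of these motions has a hyperfinite orbit relation with respect to every finite measure. Finally, we assemble the extensions into a single relative probability function.
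\end{abstract}

\tableofcontents

\section{Introduction}

How many dimensions does a paradox need?

The usual argument for taking conditional probability as primitive is an appeal to symmetry. The equator has probability zero on the globe, and still its two halves should be equally likely \cite{hajek}. Sklar \cite{sklar} handles such comparisons with a function $P(A,B)$, the probability of $A$ relative to $B$, which may return a wildcard. He closes with two suggestions for infinite spaces. One is to ask only for finite additivity. The other is to unify the Hausdorff measures, so that a set of smaller dimension is impossible relative to a set of larger dimension.

The attraction of finite additivity is that every subset can be an event. Symmetry stands in the way. The Hausdorff--Banach--Tarski paradox duplicates a sphere, so area has no invariant extension to all subsets of $\R^3$. Counting measure plainly has one. Between the two lie length and all the fractional dimensions $0<s<2$. A fractal can be built to suit a given free group of motions, and there is no evident reason why it should not be duplicated too.

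Let $\GG_n$ be the group of isometries $x\mapsto kx+v$ of $\R^n$ in which the orthogonal matrix $k$ has algebraic entries and $v\in\R^n$ is arbitrary. It is dense in the isometry group, and it suffices for the classical paradoxes. Our main result is the following (theorem \ref{thm:main}).

\begin{quote}
\emph{Let $n\ge3$ and $0\le s\le n$. Hausdorff measure $\HH^s$ extends to a finitely additive, $\GG_n$-invariant measure on all subsets of $\R^n$ if and only if $s<2$.}
\end{quote}

We do not know whether the restriction to algebraic rotations can be removed when $0<s<2$.

\subsection{Previous Work and Goals}

R\'enyi \cite{renyi} built conditional probabilities from measures ordered by dimension. Armstrong \cite{armstrong}, Pruss \cite{pruss} and Monod \cite{monod} studied invariant conditional probabilities on all subsets. If every pair of events must be comparable, then a single non-empty paradoxical set rules out invariance \cite{pruss}, so in our setting some wildcards are unavoidable. For $n\le2$ the isometry group is amenable, and every $\HH^s$ extends by the method of Banach and von Neumann \cite{tw}. We know of no earlier extension theorem for $\HH^s$ with $0<s<2$ under a dense, non-amenable group of motions.

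Conley and Miller \cite{cm} drew attention to the problem of finding all the measures for which an equivalence relation is not hyperfinite. One of their questions was recently answered through a lossless expansion condition for actions of free groups \cite{lossless}, an approach due to Greb\'ik and Lutz. We need no lossless estimate. Our analytic engine is the method of Bourgain and Gamburd \cite{bg}, as developed by Benoist and de Saxc\'e \cite{bds} and, closest to the form used here, by Boutonnet, Ioana and Salehi Golsefidy \cite{bisg}. Those papers concern Haar measure. The two deep results that we quote are the product theorem of He and de Saxc\'e \cite{hds} and Tao's Balog--Szemer\'edi--Gowers theorem \cite{tao}.

After recording the easy half of the main result, we proceed in four steps.

First, we run the Metropolis algorithm on the orbits of a hypothetical counterexample. Because the motions are isometries, $\ell$ steps reveal only $o(\ell)$ information about the starting point. The walk therefore spreads exponentially through the group while its elements keep a subexponentially small overlap with the measure.

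Second, we prove a spectral gap for functions of small support on perfect groups of motions, with an exponent that is uniform in the walk.

Third, we locate a subgroup on which these two estimates contradict each other. This gives the rigidity theorem (theorem \ref{thm:thin}).

Finally, we pass from orbits to events and construct the unified Hausdorff measure.

\section{Preliminaries}

\subsection{Relative Probabilities and Charges}

As in \cite{sklar}, we add a wildcard $\ast$ to $[0,\infty]$. It is the value of $0\cdot\infty$, $0/0$ and $\infty/\infty$, and of any product or inverse involving $\ast$. We write $a:\cong b$ if $a=b$ or $b=\ast$.

\begin{definition}
A \emph{relative probability function}, or \emph{RPF}, is a function $P$ of two arguments, with values in $[0,\infty]\cup\{\ast\}$, such that
\[P(A,A)=1,\qquad P(A,B)=P(B,A)^{-1},\qquad P(A,C):\cong P(A,B)P(B,C).\]
A \emph{charge} is a finitely additive set function with values in $[0,\infty]$ that vanishes on $\varnothing$. An \emph{$s$-set} is a Borel set $B$ with $0<\HH^s(B)<\infty$.
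\end{definition}

\subsection{Round Groups and Thin Sets}

We use standard Lie theory freely \cite{ov}. In particular, compact linear groups are real algebraic, real algebraic groups have finitely many components, and the commutator subgroup of a connected linear Lie group is closed.

\begin{definition}
A \emph{round group} is a nontrivial connected Lie subgroup of the isometry group of a Euclidean space whose Lie algebra is perfect, that is, $[\mathfrak g,\mathfrak g]=\mathfrak g$.
\end{definition}

\begin{lemma}\label{lem:round}
After moving the origin, a round group on $\R^n$ has the form
\[G=\{x\mapsto kx+v:\ k\in K,\ v\in V\}.\]
Here $K\subseteq SO(n)$ is compact, connected and semisimple, and $V$ is a $K$-invariant linear subspace with no nonzero fixed vector. Thus $G$ is closed, algebraic and unimodular. There are finitely many such groups up to conjugacy, and every orbit is a point or has dimension at least two.
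\end{lemma}

\begin{proof}
The linear parts of $\mathfrak g$ form a perfect subalgebra $\mathfrak k$ of $\mathfrak{so}(n)$, which is therefore compact semisimple. Let $V$ be the ideal of translations in $\mathfrak g$. A Levi complement to $V$ generates a compact group by Weyl's theorem, and this group fixes a point. Perfectness gives $\mathfrak kV=V$, so $V$ has no nonzero fixed vector.

The conjugacy class is determined by $\mathfrak k$ and its orthogonal representations on $V$ and $V^\perp$, and there are finitely many choices for these. On a one-dimensional orbit, $G$ would act through an abelian group and hence trivially.
\end{proof}

We write $|\cdot|$ for the Haar measure $dv\,dk$ of $G$, where $dk$ has mass one.

\begin{definition}
A Borel set $E\subseteq\R^n$ is \emph{thin} if $|\{g\in G:gx\in E\}|=0$ for every round group $G$ and every point $x$ not fixed by $G$.
\end{definition}

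Thinness is preserved by isometries, Borel subsets and countable unions.

\begin{example}\label{ex:thin}
Every Borel set with $\HH^2(E)=0$ is thin, because $g\mapsto gx$ is a submersion onto a manifold of dimension at least two. In $\R^3$, a Borel set is thin exactly when it has zero volume and meets every sphere in zero area.
\end{example}

\subsection{Orbits and Walks}

\begin{definition}
Let a countable group $\Gamma$ act on $\R^n$ by isometries, and let $\mu$ be a finite Borel measure on a Borel set $E$. The \emph{orbit relation on $E$} relates points of $E$ in the same orbit. It is \emph{$\mu$-hyperfinite} if, after a null set is discarded, it is an increasing union of Borel equivalence relations with finite classes.
\end{definition}

Hyperfiniteness passes to Borel subsets, and from a Borel set to the union of the orbits that meet it \cite{djk}.

For a finitely supported positive measure $\sigma$ on a group, $\sigma^m$ is its $m$-fold convolution and $\check\sigma$ is its image under inversion. For a unitary representation $\pi$, put $\pi(\sigma)=\sum_g\sigma(g)\pi(g)$. All of our representations preserve nonnegative functions, so restricting $\sigma$ to a subset cannot increase $\|\pi(\sigma)\|$.

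\section{The Paradox in Dimension Two and Above}

\begin{theorem}\label{thm:paradox}
If $n\ge3$ and $2\le s\le n$, then some $s$-set in $\R^n$ is $\GG_n$-paradoxical. Hence $\HH^s$ has no extension to an invariant charge on all subsets.
\end{theorem}

\begin{proof}
Choose a compact, Ahlfors $(s-2)$-regular set $C\subseteq[1,2]\times\R^{n-3}$. A point, a product of self-similar Cantor sets, or a cube will do. The set
\[\{(ru,z):u\in S^2,\ (r,z)\in C\}\]
is bi-Lipschitz equivalent to $S^2\times C$, so it is an $s$-set. It is invariant under a free group of rank two in $SO(3,\mathbb Q)$.

Remove the points for which $u$ lies on the axis of a nontrivial element of this group. They form countably many copies of $C$, and so are $\HH^s$-null. The group acts freely on what remains, which is therefore paradoxical \cite{tw}.
\end{proof}

\section{The Metropolis Walk on an Orbit}\label{sec:walk}

In this section a countable group $\Gamma$ of isometries acts freely on an invariant Borel set $X\subseteq\R^n$. We fix a quasi-invariant probability measure $\mu$ on $X$ and assume that the orbit relation is \textbf{not} $\mu$-hyperfinite.

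The Radon--Nikodym derivatives make almost every orbit into the outcome space of an RPF with positive finite values, defined by
\[\mu(\gamma F)=\int_FP(\gamma x,x)\,d\mu(x).\]
Let $\lambda$ be the regular representation on $\ell^2(\Gamma)$, and let $\pi$ be the representation on $L^2(\mu)$ given by
\[\pi(\gamma)\xi(x)=\xi(\gamma^{-1}x)P(\gamma^{-1}x,x)^{1/2}.\]
Write $\Aff(\nu,\nu')=\int\sqrt{d\nu\,d\nu'}$ for the Hellinger affinity. For a unit vector $\xi\ge0$ we have
\begin{equation}\label{eq:aff}
\langle\pi(\gamma)\xi,\xi\rangle=\Aff\big(\gamma(\xi^2\mu),\,\xi^2\mu\big).
\end{equation}

\subsection{Expansion}

The first lemma is due to Kaimanovich \cite{kaim}. We include a proof for our setting.

\begin{lemma}\label{lem:iso}
There are a finite symmetric set $S\subseteq\Gamma$ containing $1$, a bounded Borel set $A\subseteq X$ with $\mu(A)>0$, and $h>0$ such that, for almost every $y$ and every finite $\Phi\subseteq A\cap\Gamma y$,
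\begin{equation}\label{eq:iso}
\sum_{x\in\Phi}\ \sum_{\beta\in S:\ \beta x\in A\setminus\Phi}\min\{P(x,y),P(\beta x,y)\}\ \ge\ h\sum_{x\in\Phi}P(x,y).
\end{equation}
\end{lemma}

\begin{proof}
Put $w_\beta(F)=\int_F\min\{1,P(\beta x,x)\}\,d\mu$. This measure is equivalent to $\mu$, and $w_\beta(F)=w_{\beta^{-1}}(\beta F)$. Given $S$, join $x$ to $\beta x$ for $\beta\in S$, and put
\[\partial_AF=\sum_{\beta\in S}w_\beta\{x\in F:\beta x\in A\setminus F\}.\]

Suppose that for all $S$, $A$ and $h$ there is a Borel set $F\subseteq A$ whose induced graph has finite components and for which $\partial_AF<h\mu(F)$. Start with a bounded set of measure close to one and remove such sets successively, each time taking $A$ to be what remains. After a countable, possibly transfinite, sequence of steps, only a null set remains. The edges between different pieces have total weight at most $2h$.

Let $S_j$ increase to $\Gamma$ and take $h$ small enough at each stage. The components of the pieces give finite Borel subrelations $R_j$ with $\mu\{x:(x,\beta x)\notin R_j\}\le2^{-j}$ for $\beta\in S_j$. By Borel--Cantelli, the relations $\bigcap_{i\ge j}R_i$ increase to the orbit relation almost everywhere. This contradicts our assumption.

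So some $S$, $A$ and $h$ admit no such $F$. If \eqref{eq:iso} fails for them, there is a finite $\Psi\subseteq\Gamma$ such that $\Phi=\Psi y$ violates it for all $y$ in a set $Y$ of positive measure. By freeness and continuity, we may shrink $Y$ so that the sets $\gamma Y$, $\gamma\in S\Psi$, are disjoint. Then $F=\Psi Y$ has finite components, and integration over $Y$ gives $\partial_AF<h\mu(F)$, a contradiction.
\end{proof}

\subsection{Information}

\begin{theorem}\label{thm:walk}
There are $c>0$ and probability measures $\sigma_\ell$ supported on $S^\ell$ such that
\[\|\lambda(\sigma_\ell)\|\le e^{-c\ell}\qquad\text{and}\qquad\|\pi(\sigma_\ell)\|\ge e^{-o(\ell)}.\]
\end{theorem}

\begin{proof}
From $x\in A$, take the step $\beta\in S\setminus\{1\}$ with probability
\[p(\beta|x)=\frac{\mathbf 1_A(\beta x)}{2\,\#S}\min\{1,P(\beta x,x)\},\]
and otherwise take the step $1$. This chain is reversible for the normalized restriction $\mu_A$ of $\mu$ to $A$. Start it at $x_0\sim\mu_A$. Let $\omega=(\beta_1,\dots,\beta_\ell)$ be the steps, put $\gamma_\ell=\beta_\ell\cdots\beta_1$ and $x_\ell=\gamma_\ell x_0$, and let $\sigma_\ell$ be the law of $\gamma_\ell$.

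\emph{The upper bound.} The chain is lazy. By \eqref{eq:iso} and Cheeger's inequality \cite[Chapter 6]{lp}, its operator on $\ell^2(A\cap\Gamma y,P(\cdot,y))$ has norm at most $e^{-c}$ for almost every $y$, where $c>0$ depends only on $h$ and $\#S$. On $L^2(\mu_A)\otimes\ell^2(\Gamma)$, consider
\[TF(x,g)=\sum_\beta p(\beta|x)F(\beta x,\beta g).\]
The substitution $y=g^{-1}x$ displays $T$ as a direct integral of the operators on the orbits, so $\|T\|\le e^{-c}$. The compression of $T^\ell$ to the functions independent of $x$ is $\lambda(\check\sigma_\ell)$. This proves the first inequality.

\emph{The steps carry little information.} Let $D$ denote relative entropy and $I$ mutual information, and fix $\varepsilon>0$. Mix $p$ with a little of the uniform distribution on $S$, and approximate in measure while keeping a positive lower bound. This gives probabilities $q(\beta|x)$, defined for all $x\in\R^n$, such that $\log q$ is uniformly continuous and
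\[\int D\big(p(\cdot|x)\,\|\,q(\cdot|x)\big)\,d\mu_A(x)\le\varepsilon.\]
Let $p_x(\omega)$ and $q_x(\omega)$ be the probabilities of a sequence of steps from $x$. Choose $r>0$ so that $\log q$ varies by at most $\varepsilon$ over distance $r$, and let $Z$ be a finite $r$-net for $A$.

Two points that follow the same steps keep the same distance. Hence $q_z(\omega)\ge e^{-\varepsilon\ell}q_x(\omega)$ whenever $|x-z|\le r$. If $\bar q$ is the average of $q_z$ over $z\in Z$, stationarity gives
\[I(x_0;\omega)\le\mathbb E\log\frac{p_{x_0}(\omega)}{\bar q(\omega)}\le\log\#Z+\varepsilon\ell+\mathbb E\log\frac{p_{x_0}(\omega)}{q_{x_0}(\omega)}\le\log\#Z+2\varepsilon\ell.\]
Thus $I(x_0;\gamma_\ell)=o(\ell)$. By reversibility, $(x_\ell,\gamma_\ell^{-1})$ has the same law as $(x_0,\gamma_\ell)$, so $I(x_\ell;\gamma_\ell)=o(\ell)$ as well.

\emph{The lower bound.} Let $\nu_\gamma$ be the law of $x_0$ given $\gamma_\ell=\gamma$. Then $\gamma\nu_\gamma$ is the corresponding law of $x_\ell$. Jensen's inequality with respect to $\nu_\gamma$ gives
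\[\log\Aff(\mu_A,\gamma^{-1}\mu_A)\ge-\tfrac12D(\nu_\gamma\|\mu_A)-\tfrac12D(\gamma\nu_\gamma\|\mu_A).\]
The $\sigma_\ell$-average of the right hand side is $-\frac12I(x_0;\gamma_\ell)-\frac12I(x_\ell;\gamma_\ell)=-o(\ell)$. Apply Jensen's inequality once more, and use \eqref{eq:aff} with $\xi=\mathbf 1_A/\sqrt{\mu(A)}$.
\end{proof}

\section{Random Walks on Round Groups}

Let $G$ be a round group on $\R^n$, written as in lemma \ref{lem:round}. We fix a left-invariant Riemannian metric on one group in each conjugacy class and transport it to the others. Let $B_r$ be the open ball of radius $r$ around $1$, and let $\chi_r=\mathbf 1_{B_r}/|B_r|$. Let $G_R$ be the set of elements with $|v|\le R$, and let $L$ be the left regular representation on $L^2(G)$. Constants $C$ in this section may depend on $G$.

\subsection{Flattening and Mixing}

The first lemma follows the pattern of \cite{bg,bds,bisg}. It is proved in appendix \ref{app:flat}.

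\begin{lemma}\label{lem:flat}
For every $\kappa>0$ there is $\varepsilon=\varepsilon(n,\kappa)>0$ such that the following holds for small $\delta$. Let $\alpha$ be a finitely supported measure of mass at most one on $G_{\delta^{-\varepsilon}}$. Suppose that $\alpha(gHB_r)\le\delta^{-\varepsilon}r^\kappa$ for all $r\ge\delta$, all $g\in G$ and all proper closed connected subgroups $H$. If $\|\alpha*\chi_\delta\|_2\ge\delta^{-1/10}$, then
\[\|\alpha*\alpha*\chi_\delta\|_2\le\delta^\varepsilon\|\alpha*\chi_\delta\|_2.\]
\end{lemma}

Let $\Pi$ be the spectral measure of the translations, so that $L(v)=\int_Ve^{i\langle v,\zeta\rangle}d\Pi(\zeta)$. The projection $\Pi(\{|\zeta|\le2^j\})$ commutes with $L(G)$. Let $E_j$ be its product with the projection onto the sum of the irreducible $K$-subspaces of dimension at most $2^j$. The projections $E_j$ increase to the identity.

\begin{lemma}\label{lem:mix}
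Let $u,w\in L^2(G)$ have norm at most one.
\begin{enumerate}[(i)]
\item If $E_ju=u$ and $\delta\le1$, then $\|\chi_\delta*u-u\|_2\le C2^j\delta$.
\item If $E_ju=0$ and $R\ge1$, then $\int_{G_R}|\langle L(g)u,w\rangle|^2dg\le CR^n2^{-j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $K$ is semisimple, the weights of an irreducible representation are bounded by a constant times its dimension. So on the range of $E_j$, unit vectors in the Lie algebras of $K$ and $V$ act with norm at most $C2^j$. This gives (i).

For (ii), it suffices to treat $R=1$, by covering $G_R$ with left translates of $G_1$. Write $u=u_1+u_2$ with $u_1=\Pi(\{|\zeta|>2^j\})u$. The vector $u_2$ involves only $K$-types of dimension greater than $2^j$. As in \cite{sx}, Schur orthogonality gives $\int_K|\langle L(k)u_2,L(-v)w\rangle|^2dk\le2^{-j}$ for each $v$.

For $u_1$, dominate the indicator of the unit ball of $V$ by a nonnegative Schwartz function whose Fourier transform is supported in the unit ball. Put $\nu_k=\langle\Pi(\cdot)L(k)u_1,w\rangle$, and tile $V$ by unit cubes $J$. Then
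\[\int_{|v|\le1}|\langle L(v)L(k)u_1,w\rangle|^2dv\le C\sum_J|\nu_k|(J)^2\le C\sum_J\|\Pi(J)L(k)u_1\|^2\,\|\Pi(J)w\|^2.\]
Since $\sum_J\|\Pi(J)w\|^2\le1$, it remains to see that $\{k:k\zeta\in J\}$ has measure at most $C/|\zeta|$.

There are no nonzero fixed vectors in $V$. By compactness, for each $\zeta$ some unit vector $Y\in\mathfrak k$ has $|Y\zeta|\ge|\zeta|/C$. Over a short time interval of fixed length, each curve $k\exp(tY)\zeta$ spends time at most $C/|\zeta|$ in $J$. Averaging over $k$ proves the claim.
\end{proof}

\subsection{Functions of Small Support}

\begin{theorem}\label{thm:gap}
For every $\kappa>0$ there is $\theta=\theta(n,\kappa)>0$ with the following property. Let $\sigma$ be a symmetric, finitely supported measure of mass at most one on $G$, and let $a>0$. Suppose that for all large $m$,
\begin{equation}\label{eq:escape}
\sup_{g,H}\ \sigma^m(gHB_{e^{-am}})\le e^{-\kappa am},
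\end{equation}
where $H$ ranges over proper closed connected subgroups. Then there is $v_0>0$ such that
\[\langle L(\sigma)F,F\rangle\le2e^{-\theta a}\|F\|_2^2\qquad\text{whenever }|\{F\ne0\}|\le v_0.\]
\end{theorem}

\begin{proof}
Convolving on the left by $\sigma$ cannot increase the largest mass of a left translate of a given set. Hence \eqref{eq:escape} gives $\sigma^m(gHB_r)\le C_\sigma r^\kappa$ for all $m$ and all $r\ge e^{-am}$.

Take $\varepsilon$ from lemma \ref{lem:flat}. Put $i=\lceil n^2/\varepsilon\rceil$ and $\theta=2^{-i-4}$. For large $j$, let
\[\delta=4^{-j},\qquad m_0=\lceil a^{-1}\log(1/\delta)\rceil,\qquad m=2^im_0.\]
The measures $\sigma^{m_0},\sigma^{2m_0},\dots,\sigma^m$ are supported on $G_R$ with $R=O_\sigma(j)$, and they satisfy the bound on cosets in lemma \ref{lem:flat}. We start from $\|\sigma^{m_0}*\chi_\delta\|_2\le\|\chi_\delta\|_2\le\delta^{-n^2}$. Each doubling gains a factor $\delta^\varepsilon$ until the norm is below $\delta^{-1/10}$, and no doubling increases it. Therefore $\|\sigma^m*\chi_\delta\|_2\le2^{j/5}$.

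By both parts of lemma \ref{lem:mix} and the Cauchy--Schwarz inequality,
\[\|L(\sigma)^m(E_{j+1}-E_j)\|\le C2^j\delta+C_\sigma2^{j/5}j^{n/2}2^{-j/2}\le C_\sigma2^{-j/4}.\]
Let $Q$ be the spectral projection of $L(\sigma)$ for the interval $[e^{-\theta a},1]$. Since $e^{\theta am}\le e^a2^{j/8}$, we obtain $\|Q(E_{j+1}-E_j)\|=O(2^{-j/8})$. Summing over $j$ shows that $\|Q(1-E_j)\|\to0$.

Now suppose $|\{F\ne0\}|\le v_0$. For any $\delta\le1$, lemma \ref{lem:mix}(i) and Young's inequality give
\[\|E_jF\|_2\le\big(C2^j\delta+\|\chi_\delta\|_2\,v_0^{1/2}\big)\|F\|_2.\]
Choose $j$, then $\delta$, then $v_0$, so that $\|QF\|_2^2\le e^{-\theta a}\|F\|_2^2$. The theorem follows from
$\langle L(\sigma)F,F\rangle\le e^{-\theta a}\|F\|_2^2+\|QF\|_2^2$.
\end{proof}

\section{Thin Sets Are Hyperfinite}

\begin{theorem}\label{thm:thin}
Let $\Gamma$ be a countable subgroup of $\GG_n$, and let $\mu$ be a finite Borel measure on a thin set $E$. Then the orbit relation on $E$ is $\mu$-hyperfinite.
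\end{theorem}

The proof takes up this section.

\subsection{Reduction to a Free Action}

Replace $E$ by the thin set $X=\Gamma E$, and replace $\mu$ by a quasi-invariant probability measure with respect to which it is absolutely continuous.

For $x\in X$, let $W(x)$ be the affine subspace of points fixed by the stabilizer of $x$. It is a finite intersection of fixed sets of elements of $\Gamma$. So only countably many subspaces $W$ occur, and the direction of each has an orthonormal basis with algebraic coordinates.

Let $X_W=\{x\in X:W(x)=W\}$. If $x$ and $\gamma x$ both lie in $X_W$, then $\gamma W=W$. The restrictions to $W$ of the elements preserving $W$ form a subgroup of $\GG_{\dim W}$, which acts freely on $X_W$ and induces the orbit relation there. The set $X_W$ is thin in $W$, because round groups on $W$ extend to $\R^n$. The space $X$ is a countable disjoint union of sets $\Gamma X_W$, so it suffices to treat each $X_W$.

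We may therefore assume that $\Gamma$ acts freely on $X$. Suppose that the relation is not $\mu$-hyperfinite, and take $S$, $c$, $\lambda$ and $\pi$ from section \ref{sec:walk}.

\subsection{Choosing the Group}

We first make the translations algebraic. Let $\mathbb F$ be a real number field containing the entries of the linear parts of $S$. Choose $t_1,\dots,t_p\in\R$, $p\ge1$, linearly independent over $\mathbb F$, whose span contains the coordinates of the translation parts. Put
\[\mathbf G=(\R^n)^p\rtimes O(n),\qquad\psi(v_1,\dots,v_p,k)=\Big(x\mapsto kx+\sum_it_iv_i\Big).\]
The group $\mathbf G$ consists of isometries of $\R^{np}$. The homomorphism $\psi$ is injective on the elements with coordinates in $\mathbb F$. In this way we regard $\langle S\rangle$ as a subgroup of $\mathbf G$ with coordinates in $\mathbb F$.

\begin{definition}
A pair $(\sigma,\ell)$ is \emph{admissible} if $\sigma$ is a measure of mass at most one on $S^\ell$ and $\|\lambda(\sigma)\|\le e^{-c\ell}$. A \emph{$d$-subgroup} is a closed subgroup of $\mathbf G$ with finitely many components and dimension at most $d$. Put
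\[\rho(d)=\inf\Big\{-\tfrac1\ell\log\|\pi(\sigma)\|\Big\},\]
the infimum being over admissible pairs with $\sigma$ supported on a left coset of a $d$-subgroup.
\end{definition}

This is a quantitative relative of Zimmer's algebraic hull \cite{zimmer}. Admissibility is preserved by restriction, by reflection, and by convolution, under which lengths add.

On a coset of a finite group, $\|\lambda(\sigma)\|$ equals the mass of $\sigma$. It follows that $\rho(0)=c$. Theorem \ref{thm:walk} says that $\rho(\dim\mathbf G)=0$. Let $d\ge1$ be the least integer with $\rho(d)=0$, and put $\eta_0=\rho(d-1)\in(0,c]$.

\begin{lemma}\label{lem:hull}
Let $0<\eta<\eta_0/6$. There are a round group $\widetilde G\subseteq\mathbf G$ of dimension $d$, an admissible pair $(\sigma,\ell)$ with $\sigma$ symmetric and supported on $\widetilde G$, and a unit vector $\xi\ge0$ in $L^2(\mu)$ supported on a compact subset of $X$, such that:
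\begin{enumerate}[(i)]
\item $e^{\eta\ell}>3$ and $\langle\pi(\sigma)\xi,\xi\rangle\ge e^{-3\eta\ell}$;
\item $\sigma^m(gH)\le e^{-\eta_0\ell m/2}$ for every $m\ge1$, every $g\in\mathbf G$ and every $(d-1)$-subgroup $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose an admissible pair $(\alpha_0,\ell_0)$ on a coset of a $d$-subgroup $H_0$ with $\|\pi(\alpha_0)\|\ge e^{-\eta\ell_0}$. Then $\alpha_1=\check\alpha_0*\alpha_0$ is symmetric and supported on $H_0$. With $\ell_1=2\ell_0$, we have $\|\pi(\alpha_1^m)\|\ge e^{-\eta\ell_1m}$ for all $m$.

Let $\widetilde G$ be the commutator subgroup of the identity component of $H_0$. It is closed and connected, and $H_0/\widetilde G$ is virtually abelian. So the support of $\alpha_1^m$ meets only polynomially many cosets of $\widetilde G$. For every large $m$, the restriction $\alpha_2$ of $\alpha_1^m$ to one of these cosets has $\|\pi(\alpha_2)\|\ge e^{-2\eta\ell_1m}$. Since $2\eta<\eta_0$, this forces $\dim\widetilde G=d$. Hence $\widetilde G$ is the identity component of $H_0$, and it is round.

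Put $\alpha_3=\check\alpha_2*\alpha_2$ and $\ell=2\ell_1m$, with $m$ so large that $e^{\eta\ell}>3$. The measure $\alpha_3$ is supported on $\widetilde G$. The operator $\pi(\alpha_3)$ is positive semidefinite, preserves nonnegative functions, and has norm at least $e^{-2\eta\ell}$. By inner regularity there is a vector $\xi$ of the required kind with $\langle\pi(\alpha_3)\xi,\xi\rangle\ge2e^{-3\eta\ell}$. Let $\sigma$ be the restriction of $\alpha_3$ to the symmetric set
\begin{equation}\label{eq:good}
\{\gamma:\langle\pi(\gamma)\xi,\xi\rangle\ge e^{-3\eta\ell}\}.
\end{equation}
The discarded part contributes at most $e^{-3\eta\ell}$, which proves (i).

For (ii), let $\tau$ be the permutation representation of $\langle S\rangle$ on $\ell^2(\mathbf G/H)$, and let $T=(\pi\otimes\tau)(\sigma)$. For $z=u\otimes\mathbf 1_{\{gH\}}$, the definition of $\eta_0$ gives
\[\langle T^{2m}z,z\rangle=\big\langle\pi(\sigma^{2m}|_{gHg^{-1}})u,u\big\rangle\le e^{-2\eta_0\ell m}\|z\|^2.\]
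Since $T$ is self-adjoint, $z$ lies in its spectral subspace for $[-e^{-\eta_0\ell},e^{-\eta_0\ell}]$. These vectors span a dense subspace, so $\|T\|\le e^{-\eta_0\ell}$.

On the other hand, for $f,f'\ge0$, the restriction to \eqref{eq:good} gives
\[\langle T(\xi\otimes f),\xi\otimes f'\rangle\ge e^{-3\eta\ell}\langle\tau(\sigma)f,f'\rangle.\]
Hence $\|\tau(\sigma)\|\le e^{-(\eta_0-3\eta)\ell}\le e^{-\eta_0\ell/2}$. Finally, $\sigma^m(gH)\le\|\tau(\sigma)\|^m$.
\end{proof}

The measure $\sigma$ is not supported on $\{1\}$, since $\sigma(1)\le e^{-c\ell}<e^{-3\eta\ell}$. So $G=\psi(\widetilde G)$ is a round group on $\R^n$ that contains a nontrivial element of $\Gamma$. By freeness, $G$ fixes no point of $X$. We also regard $\sigma$ as a measure on $G$.

\subsection{From Subgroups to Their Neighborhoods}

Let $G$ act orthogonally on $\mathcal W=\R^n\oplus\bigwedge^*\mathfrak{so}(n)$ through its linear part. A \emph{cocycle} is a map $b:G\to\mathcal W$ with $b(gg')=b(g)+g\,b(g')$.

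\begin{lemma}\label{lem:cocycle}
Every proper closed connected subgroup $H$ of $G$ lies in the zero set of a nonzero cocycle that is a polynomial of degree at most $n^2$ in $(v,k)$.
\end{lemma}

\begin{proof}
Suppose first that the closure of the linear part of $H$ has Lie algebra $\mathfrak m\ne\mathfrak k$. If $\mathfrak m$ is an ideal, enlarge it by a line in a complementary simple ideal. In either case we have a subspace of $\mathfrak k$ preserved by $H$ but not by $K$. Let $w$ be the wedge of a basis of this subspace. Since $H$ is connected and acts orthogonally, it fixes $w$. Take $b(g)=gw-w$.

Otherwise the linear part of $H$ is dense in $K$. Its Lie algebra is then an ideal of $\mathfrak k$, and so equals $\mathfrak k$. The translations in the Lie algebra of $H$ form a proper $K$-invariant subspace $V'$ of $V$. Let $q$ be the orthogonal projection onto $V''=V\cap V'^\perp$. The group $G$ acts on $V''$ by $y\mapsto ky+q(v)$, and $H$ acts through a connected group whose Lie algebra is a quotient of $\mathfrak k$. That group is compact, so it fixes a point $y_0$. Take $b(v,k)=ky_0+q(v)-y_0$.
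\end{proof}

The next lemma is the reason for assuming algebraic entries. It combines Liouville's inequality with a linear form of escape from subvarieties \cite{emo}.

\begin{lemma}\label{lem:dioph}
There is $C_0>0$, depending only on $S\subseteq\mathbf G$, such that $\sigma$ satisfies \eqref{eq:escape} on $G$ with
\[a=(C_0+1)\ell,\qquad\kappa=\frac{\eta_0}{2(C_0+1)}.\]
\end{lemma}

\begin{proof}
Let $\iota:\mathbf G\to\R^t$ list the monomials of degree at most $n^2$ in the coordinates. Fix a compact neighborhood $\Omega$ of $1$ in $\widetilde G$. Constants $C$ below may depend on $\widetilde G$, but not on $g$, $H$ or $m$.

Given $H$, take $b$ from lemma \ref{lem:cocycle}. The cocycle $\tilde b=b\circ\psi$ on $\widetilde G$ is a linear function of $\iota$. Normalize it so that $\max_\Omega|\tilde b|=1$. By the equivalence of norms on a finite-dimensional space, $|b|\le Cr$ on $B_r$ for $r\le1$.

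Let $Z$ be the set of $\gamma\in\supp\sigma^m$ with $\psi(\gamma)\in gHB_r$, and suppose it is non-empty. Put $\Phi=Z^{-1}Z$. The cocycle identity gives $|\tilde b(\gamma)-b(g)|\le Cr$ on $Z$, and then $|\tilde b|\le2tCr$ on $\Phi^t$.

Left multiplication acts linearly on the vectors $\iota(\cdot)$. So the increasing spaces $\operatorname{span}\iota(\Phi^j)$ become constant as soon as two consecutive ones agree, and
\[\operatorname{span}\iota(\Phi^t)=\operatorname{span}\iota(\langle\Phi\rangle).\]

Suppose this space equals $\operatorname{span}\iota(\widetilde G)$. Choose a basis of vectors $\iota(\gamma_i)$ with $\gamma_i\in\Phi^t\subseteq S^{2t\ell m}$. Their entries lie in $\mathbb F$. They have a common denominator $e^{O(\ell m)}$, and all their conjugates have size at most $e^{O(\ell m)}$, where the implied constants depend only on $S\subseteq\mathbf G$. A nonzero algebraic integer has norm at least one in absolute value, so the Gram determinant of the basis is at least $e^{-O(\ell m)}$. By Cramer's rule, every $x\in\widetilde G$ satisfies
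\[\iota(x)=\sum_ic_i\,\iota(\gamma_i),\qquad|c_i|\le e^{C_0\ell m}|\iota(x)|,\]
with $C_0$ depending only on $S\subseteq\mathbf G$. Taking $x\in\Omega$ yields $1\le Ce^{C_0\ell m}r$. For $r=e^{-am}$ this is false once $m$ is large, uniformly in $g$ and $H$.

For such $m$, then, some polynomial vanishes on $\langle\Phi\rangle$ but not on $\widetilde G$. The Zariski closure of $\langle\Phi\rangle$ is a proper algebraic subgroup of the connected group $\widetilde G$, and hence a $(d-1)$-subgroup. The set $Z$ lies in one of its left cosets. By lemma \ref{lem:hull}(ii), $\sigma^m(Z)\le e^{-\eta_0\ell m/2}=e^{-\kappa am}$.
\end{proof}

\subsection{The Contradiction}

\begin{proof}[Proof of theorem \ref{thm:thin}]
The number $\kappa$ in lemma \ref{lem:dioph} does not depend on $\eta$, and so neither does $\theta=\theta(n,\kappa)$ in theorem \ref{thm:gap}. Apply lemma \ref{lem:hull} with $\eta<\min\{\eta_0/6,\theta/4\}$. Let $v_0$ be given by theorem \ref{thm:gap}, and place the origin as in lemma \ref{lem:round}.

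Let $Y\subseteq X$ be a compact set supporting $\xi$, and let $Y_r$ be its closed $r$-neighborhood. Convolve $\xi^2\mu$ with the uniform distribution on the Euclidean ball of radius $r$, and let $\xi_r$ be the square root of the resulting density. This is a unit vector in $L^2(\R^n)$ supported on $Y_r$. The convolution commutes with isometries and cannot decrease Hellinger affinity. So \eqref{eq:aff} gives
\begin{equation}\label{eq:smooth}
e^{-3\eta\ell}\le\sum_\gamma\sigma(\gamma)\int_{\R^n}\xi_r(\gamma^{-1}x)\xi_r(x)\,dx.
\end{equation}

Lebesgue measure decomposes as $\int_{\R^n}f=\int_{V^\perp}\int_Gf(gy)\,dg\,dy$. With $F_y(g)=\xi_r(gy)$, the right hand side of \eqref{eq:smooth} equals $\int_{V^\perp}\langle L(\sigma)F_y,F_y\rangle\,dy$, and $\int_{V^\perp}\|F_y\|_2^2\,dy=1$.

The support of $F_y$ has measure at most $|\{g:gy\in Y_r\}|$. For $r\le1$, only $g$ and $y$ in fixed compact sets contribute, and this quantity is upper semicontinuous in $y$. As $r\to0$ it decreases to $|\{g:gy\in Y\}|$. The limit is zero, because $Y$ is thin and contains no fixed point of $G$. By Dini's theorem the convergence is uniform in $y$.

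So for small $r$, theorem \ref{thm:gap} applies to every $F_y$. Since $a\ge\ell$, we obtain
\[e^{-3\eta\ell}\le2e^{-\theta a}\le2e^{-4\eta\ell}.\]
This contradicts $e^{\eta\ell}>3$.
\end{proof}

\section{From Orbits to Events}

\subsection{Invariant Charges}

Averages over finite classes now play the part that F\o lner averages play in the classical extension theorem.

\begin{theorem}\label{thm:extend}
Let $\nu$ be any $\GG_n$-invariant Borel measure on $\R^n$, not necessarily $\sigma$-finite. Let $\mathcal I$ be the ideal of subsets of thin sets of finite measure. There is a $\GG_n$-invariant charge on all subsets of $\R^n$ that agrees with $\nu$ on thin sets and is infinite outside $\mathcal I$.
\end{theorem}

\begin{proof}
The ideal is invariant, so it suffices to construct the charge on $\mathcal I$. Additivity, invariance and agreement with $\nu$ are closed conditions in the compact space $\prod_{E\in\mathcal I}[0,\nu^*(E)]$, where $\nu^*$ is outer measure. We therefore need to satisfy only finitely many of them. These involve subsets of one thin set $B$ of finite measure, and elements of one countable group $\Gamma\subseteq\GG_n$.

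By theorem \ref{thm:thin}, there are finite Borel equivalence relations $R_j$ on $B$ that increase to the orbit relation almost everywhere. We use singleton classes on the discarded null set. For an arbitrary bounded function $f$ on $B$, let $T_jf(x)$ be the average of $f$ over the $R_j$-class of $x$. Since $\nu$ is invariant, $T_j$ preserves the integrals of bounded Borel functions.

By the Hahn--Banach theorem, there is a linear functional $\Lambda$ on all bounded functions on $B$ that is dominated by the upper integral. It is positive and extends the integral. Fix a free ultrafilter $\mathcal U$ on the positive integers, and for $E\subseteq B$ put
\[m(E)=\lim_{j\to\mathcal U}\Lambda(T_j\mathbf 1_E).\]
This is a charge. It agrees with $\nu$ on Borel sets, and hence is bounded by $\nu^*$.

Suppose that $\gamma\in\Gamma$ and that $E$ and $\gamma E$ lie in $B$. Let
\[D_j=\{x\in B\cap\gamma^{-1}B:(x,\gamma x)\notin R_j\},\]
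so that $\nu(D_j)\to0$. Within each $R_j$-class, $\gamma$ matches the points of $E\setminus D_j$ with those of $\gamma E\setminus\gamma D_j$. Hence
\[|T_j\mathbf 1_E-T_j\mathbf 1_{\gamma E}|\le T_j(\mathbf 1_{D_j}+\mathbf 1_{\gamma D_j}).\]
The right hand side is Borel and has integral $2\nu(D_j)$. Therefore $m(E)=m(\gamma E)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $0\le s\le n$. Then $\HH^s$ extends to a $\GG_n$-invariant charge $m_s$ on all subsets of $\R^n$ if and only if $s<2$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:paradox} covers $s\ge2$. If $s<2$, every Borel set of finite $\HH^s$-measure is $\HH^2$-null, and so is thin by example \ref{ex:thin}. The charge of theorem \ref{thm:extend} agrees with $\HH^s$ on these sets. On all other Borel sets both are infinite.
\end{proof}

In particular, two Borel sets that are $\GG_n$-equidecomposable with arbitrary pieces have the same $\HH^s$-measure for every $s<2$. The same proof extends packing measure of any dimension $s<2$, and the Hausdorff measure of any gauge $h$ with $h(r)/r^2\to\infty$ as $r\to0$.

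Theorem \ref{thm:extend} also locates the failure when $s\ge2$. A paradoxical $s$-set in $\R^3$ must have positive volume or meet some sphere in positive area.

\subsection{The Unified Hausdorff Measure}

Write $\dim$ for Hausdorff dimension, with $\dim\varnothing=0$.

\begin{theorem}
Let $n\ge3$. There is an RPF $P$ on all subsets of $\R^n$ such that:
\begin{enumerate}[(i)]
\item $P(A,B)=0$ whenever $\dim A<\dim B$;
\item $P(\gamma A,\gamma B)=P(A,B)$ for all $\gamma\in\GG_n$;
\item $P(A,B)=\HH^s(A)/\HH^s(B)$ whenever $A$ is Borel and $B$ is an $s$-set;
\item if $B$ is an $s$-set with $s<2$, then $P(\cdot,B)$ never takes the value $\ast$ and is a $\GG_n$-invariant charge on all subsets.
\end{enumerate}
No RPF satisfying (iii) can satisfy (iv) for any value $s\in[2,n]$.
\end{theorem}

\begin{proof}
For $s<2$, let $m_s$ be the charge constructed above. For $s\ge2$, let $m_s$ be outer Hausdorff measure. In both cases $m_s(A)$ is zero if $\dim A<s$ and infinite if $\dim A>s$. Put $P(A,A)=1$, and for $A\ne B$ put
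\[P(A,B)=\begin{cases}0&\text{if }\dim A<\dim B,\\ m_s(A)/m_s(B)&\text{if }\dim A=\dim B=s,\\ \infty&\text{if }\dim A>\dim B.\end{cases}\]
The identity and inverse axioms are immediate, as is composition when two of its three arguments coincide.

Let $A$, $B$ and $C$ be distinct. If $\dim A<\dim C$, then one of $P(A,B)$ and $P(B,C)$ is zero, so their product is $0$ or $\ast$. The case $\dim A>\dim C$ is symmetric. If $\dim A=\dim C=s$, the product is $\ast$ unless $\dim B=s$ and $0<m_s(B)<\infty$, and in that case $m_s(B)$ cancels. This proves composition.

Properties (i) and (ii) hold by construction. For an $s$-set $B$ we have $P(\cdot,B)=m_s/\HH^s(B)$, which gives (iii) and (iv). The last statement is theorem \ref{thm:paradox}.
\end{proof}

\section{Future Work}

\subsection{Transcendental Rotations}

The main question left open is whether theorem \ref{thm:main} holds for the full isometry group. Our proof needs arithmetic only for the lower bound on the Gram determinant in lemma \ref{lem:dioph}. The spectral gap theorems of \cite{bg,bds,bisg} assume algebraic entries for the same reason.

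\subsection{Other Geometries}

Theorem \ref{thm:walk} uses very little about Euclidean space, and the product theorem holds in every perfect Lie group. It is natural to ask whether the critical dimension is two in hyperbolic space as well.

\section{Conclusion}

A unified Hausdorff measure can treat every subset as an event and still respect translations and algebraic rotations, provided the condition is an $s$-set with $s<2$. In every dimension from two to $n$ there is a condition for which this fails. For these motions, the sphere already has the least dimension in which a set of positive finite Hausdorff measure can be duplicated.

\appendix
\section{Proof of the Flattening Lemma}\label{app:flat}

Write $N(A,r)$ for the number of balls of radius $r$ needed to cover $A$. We quote two results.

\begin{theorem}[Tao {\cite[Theorem 5.4]{tao}}]\label{thm:tao}
Let $A_1,A_2$ be non-empty, open, precompact subsets of a unimodular locally compact group, and let $Q\ge2$. Suppose that $\|\mathbf 1_{A_1}*\mathbf 1_{A_2}\|_2^2\ge(|A_1||A_2|)^{3/2}/Q$. Then there are an element $x$ and a symmetric, open, precompact set $\Sigma$ such that $\Sigma^2$ is covered by $Q^{O(1)}$ left translates of $\Sigma$, and
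\[|\Sigma|\le Q^{O(1)}(|A_1||A_2|)^{1/2},\qquad|A_1\cap x\Sigma|\ge Q^{-O(1)}|A_1|.\]
\end{theorem}

\begin{theorem}[He and de Saxc\'e {\cite[Theorem 1.2 of the arXiv version]{hds}}]\label{thm:hds}
A connected perfect Lie group $G$ with a left-invariant Riemannian metric has a neighborhood $U$ of $1$ with the following property. For every $\kappa_1>0$ there is $\varepsilon_1>0$ such that, for small $\delta$, we have $N(A^3,\delta)\ge\delta^{-\varepsilon_1}N(A,\delta)$ whenever $A\subseteq U$ satisfies:
\begin{enumerate}[(i)]
\item $N(A,\delta)<\delta^{-\dim G+\kappa_1}$;
\item for every proper closed connected normal subgroup $H$ and every $r\ge\delta$, the image of $A$ in $G/H$ needs at least $\delta^{\varepsilon_1}r^{-\kappa_1}$ balls of radius $r$ to cover it;
\item for every proper closed connected subgroup $H$, some point of $A$ is at distance more than $\delta^{\varepsilon_1}$ from $H$.
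\end{enumerate}
\end{theorem}

\begin{proof}[Proof of lemma \ref{lem:flat}]
There are finitely many conjugacy classes of round groups, so we may fix $G$. Take $\varepsilon_1<1$ from theorem \ref{thm:hds} for $\kappa_1=\min\{\kappa,1/10\}$, and let $\varepsilon$ be much smaller than $\kappa_1\varepsilon_1$. Write $a\lesssim b$ for $a\le\delta^{-O(\varepsilon)}b$, with an implied constant depending only on $G$, and write $a\approx b$ for $a\lesssim b\lesssim a$. Put $M=\|\alpha*\chi_\delta\|_2$, and suppose that the conclusion fails.

\emph{Discretization.} Let $Z$ be a maximal $\delta$-separated subset of $G$. Partition $G$ into cells contained in the balls $zB_\delta$, $z\in Z$, and let $a_z$ be their $\alpha$-masses. Put
\[f=|B_\delta|^{-1}\sum_za_z\mathbf 1_{zB_{3\delta}}.\]
The balls have bounded overlap. The function $f$ dominates $\alpha*\chi_\delta$ and $\alpha*\chi_{2\delta}$, and
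$f\le C\,\alpha*\chi_{4\delta}\le C'\alpha*\chi_\delta*\chi_{5\delta}$.
Hence $\|f\|_1=O(1)$ and $\|f\|_2=O(M)$.

For $g\in\supp\alpha$, conjugation by $g$ distorts distances by $O(\delta^{-\varepsilon})$, so $g^{-1}B_{\delta^{1+2\varepsilon}}\,g\subseteq B_\delta$. This gives the pointwise bound $\alpha*\chi_\delta\lesssim\chi_\delta*\alpha*\chi_{2\delta}$. Therefore $\alpha*\alpha*\chi_\delta\lesssim f*f$, and $\|f*f\|_2\gtrsim M$.

The terms of $f$ with $a_z\le|B_\delta|$ have total $L^2$ norm $O(1)$, and can be discarded because $M\ge\delta^{-1/10}$. Divide the others into $O(\log(1/\delta))$ classes by the dyadic size of $a_z$. For two classes $Z_1$ and $Z_2$, possibly equal, the corresponding parts of $f$ satisfy $\|f_1*f_2\|_2\gtrsim M$. Young's inequality then gives $\|f_i\|_1\approx1$ and $\|f_i\|_2\approx M$. With $A_i=Z_iB_{3\delta}$, it follows that
\[f_i\approx M^2\mathbf 1_{A_i},\qquad|A_i|\approx M^{-2},\qquad\|\mathbf 1_{A_1}*\mathbf 1_{A_2}\|_2^2\gtrsim M^{-6}.\]

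\emph{An approximate group.} Theorem \ref{thm:tao} provides $x$ and $\Sigma$ with $|\Sigma^8|\lesssim M^{-2}$ and $|A_1\cap x\Sigma|\gtrsim|A_1|$. So a proportion $\gtrsim1$ of the points $z\in Z_1$ satisfy $|zB_{3\delta}\cap x\Sigma|\gtrsim|B_\delta|$. The masses $a_z$, $z\in Z_1$, are comparable and have sum $\approx1$. Hence $\alpha(x\Sigma B_{4\delta})\gtrsim1$.

For one such $z$, put $Y=B_{3\delta}\cap z^{-1}x\Sigma$. A maximal disjoint family of sets $Yu$ with $u\in B_\delta$ has $\lesssim1$ members. So $B_\delta$ is covered by $\lesssim1$ right translates of $Y^{-1}Y\subseteq\Sigma^2$, and
\begin{equation}\label{eq:small}
|\Sigma^6B_\delta|\lesssim M^{-2}.
\end{equation}

Fix $r_0$ with $B_{4r_0}\subseteq U$. The support of $\alpha$ is covered by $\lesssim1$ balls $gB_{r_0}$. For one of them, the set $Y_0=x\Sigma\cap gB_{2r_0}$ has $\alpha(Y_0B_{4\delta})\gtrsim1$. Put $A=Y_0^{-1}Y_0\subseteq\Sigma^2\cap U$. For any $y\in Y_0$,
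\begin{equation}\label{eq:mass}
\alpha(yAB_{4\delta})\gtrsim1.
\end{equation}

\emph{The product theorem.} By Cauchy--Schwarz, the left hand side of \eqref{eq:mass} is at most $|AB_{5\delta}|^{1/2}M$. Together with \eqref{eq:small}, this gives
\[N(A,\delta)\approx N(A^3,\delta)\approx M^{-2}\delta^{-\dim G}\le\delta^{-\dim G+1/5}.\]
In particular, condition (i) of theorem \ref{thm:hds} holds.

Suppose that $A$ is covered by $j$ sets $g_iHB_r$, where $r\ge\delta$ and $H$ is a proper closed connected subgroup. Then $yAB_{4\delta}$ is covered by the sets $yg_iHB_{5r}$. By \eqref{eq:mass} and the hypothesis on $\alpha$, we have $j\gtrsim r^{-\kappa}$. This proves condition (ii) for $r\le1$, and for $r>1$ that condition is trivial. Taking $r=2\delta^{\varepsilon_1}$ gives $j>1$, which proves condition (iii).

Thus $N(A^3,\delta)\ge\delta^{-\varepsilon_1}N(A,\delta)$. For small $\varepsilon$ this contradicts $N(A^3,\delta)\approx N(A,\delta)$.
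\end{proof}

\end{document}
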